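\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Minimax estimation of the average number of crossings\\ from positions, velocities and accelerations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can the average number of crossings of a threshold be estimated from $n$ independent trajectories measured without error on a grid of step $h$? We determine the minimax rate, jointly in $n$ and $h$, for processes with bounded speed, acceleration and one-dimensional densities, when the process is stationary or each grid has a uniformly random phase. The rate is $n^{-1/2}+h$ from positions, $n^{-1/2}+(h/n)^{1/3}$ if velocities are recorded too, and $n^{-1/2}$, however coarse the grid, if accelerations are added. The last rate is attained by an explicit unbiased estimator, although Rice's formula expresses the target through the values of a density on a null set. It comes from an exact counting formula with a square-integrable integrand. For a class of continuous piecewise smooth processes whose velocity jumps, the first two rates are unchanged and accelerations do not help. On a common grid without stationarity, the rate is $n^{-1/2}+h$ in all these cases.
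\end{abstract}

\section{Introduction}

The average number $C$ of times that a random trajectory crosses a level or a hypersurface is a basic quantity in reliability and in the study of animal movement. Trajectories are recorded on a temporal grid, so the empirical count misses the excursions that take place between two measurements. Aza\"is and Genadot \cite{AG} observed that many devices also record the velocity, and asked how this information should be used. Extending results of \cite{BL,DM}, they proved Kac-Rice formulae for non-stationary piecewise smooth processes (PSP's) and inserted a kernel density estimator in them. They established consistency when the number $n$ of trajectories goes to infinity and then the step $h$ goes to zero. In most of their simulations on coarse grids, this method beats the empirical count. The size of the gain, and the best that any method can achieve, were left open.

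\smallskip\noindent
For a real process $f$ on $[0,1]$ and the level $0$, Rice's formula reads, under suitable conditions \cite{AW},
\begin{equation}\label{eq:rice}
C=\int_0^1\!\!\int_\R |v|\,p_t(0,v)\,\dd v\,\dd t,
\end{equation}
where $p_t$ is the density of $(f(t),f'(t))$. The density is evaluated on a line. On a coarse grid, one therefore expects a bandwidth, a bias and a nonparametric rate. We prove that the rate is indeed nonparametric when positions and velocities are recorded. All three disappear when the acceleration is recorded as well. For instance, if $f$ is stationary, $|f''|\le A$ and $f(0)$ has a bounded density, then
\begin{equation}\label{eq:intro}
C=\EE\left[\frac{2A}{|f'(0)|}\left(1-\frac{2f(0)f''(0)}{f'(0)^2}\right)\one_{\{4A|f(0)|<f'(0)^2\}}\right],
\end{equation}
and \emph{the variable in brackets has a finite variance}. One measurement per trajectory then gives an unbiased and asymptotically normal estimator at rate $n^{-1/2}$. No Markov or Gaussian structure is involved, and no density has to be continuous. For the whole curve $y\mapsto C_y$ of average numbers of crossings, in $L^2(\R)$, second moments of the velocity and of the acceleration are enough (Theorem \ref{th:curve}).

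\smallskip\noindent
Our main result, Theorem \ref{th:minimax}, gives the value of each measurement. It concerns a class $\cA$ of processes with bounded speed and acceleration, and a class $\cJ$ of continuous PSP's whose velocity may jump, such as the telegraph process. Both are defined in Subsection \ref{ss:def}. If the process is stationary, or if each trajectory is observed at the ends of the window and on a grid with a uniformly random phase, the minimax root mean squared errors have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Recorded quantities & Class $\cA$ & Class $\cJ$\\ \hline
position & $n^{-1/2}+h$ & $n^{-1/2}+h$\\
position, velocity & $n^{-1/2}+(h/n)^{1/3}$ & $n^{-1/2}+(h/n)^{1/3}$\\
position, velocity, acceleration & $n^{-1/2}$ & $n^{-1/2}+(h/n)^{1/3}$
\end{tabular}
\end{center}
Counting is thus rate optimal from positions, and a version of the estimator of \cite{AG} is rate optimal on $\cJ$. Without accelerations, the parametric rate requires of the order of $\sqrt n$ measurement times per trajectory. With them, three times suffice on $\cA$. If non-stationary trajectories all share the same grid, every entry of the table becomes $n^{-1/2}+h$.

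\smallskip\noindent
Exact integral formulae for the number of zeros go back to Kronecker and Picard \cite{Pic}. The closest work to \eqref{eq:intro} is that of Angst and Poly \cite{AP}, who obtain a family of closed Kac-Rice formulae by differentiating functions of $f'/f$. Our identity uses their telescoping argument. Their one-dimensional integrands, however, have infinite variance already for non-degenerate Gaussian processes (Remark \ref{rem:AP}). We work instead with the ratio $f/f'^2$, which governs Kantorovich's criterion for Newton's method \cite{Ort}, and this is what yields square-integrability. Second-order information has been used in related ways in physics. Pope and Ching \cite{PC} express a stationary density through conditional moments of the velocity and of the acceleration, and Adib and Jarzynski \cite{AJ} use forces to estimate densities without bias under a Gibbs law. The bias of discretized crossing counts is studied in \cite{CDD}. The contrast between common and random grids was brought out for mean curves by Cai and Yuan \cite{CY}. We know of no published minimax result for the average number of crossings.

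\smallskip\noindent
Section \ref{s:kr} introduces the two classes and the counting formula. The estimators and their risks are presented in Section \ref{s:stat}, and their optimality in Section \ref{s:minimax}. The proofs of these three sections are gathered in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

\section{A Kac-Rice formula with a square-integrable integrand}\label{s:kr}

\subsection{Definitions and background material}\label{ss:def}

The unit of time is chosen so that the window is $[0,1]$. Let $X$ be a process in $\R^d$ and $S=\{\rho=0\}$ a hypersurface with a $\mathcal C^2$ defining function. The crossings of $S$ by $X$ are those of $0$ by $f=\rho(X)$. Moreover,
$$
f'=(\nabla\rho(X),X'),\qquad f''=(\nabla\rho(X),X'')+(X',\nabla^2\rho(X)X')
$$
can be computed from the position, velocity and acceleration of $X$. We therefore state all assumptions and results for the real process $f$. We write
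$$
c_y=\#\{t\in(0,1]:f(t)=y\},\qquad C_y=\EE c_y,\qquad c=c_0,\qquad C=C_0 .
$$
A level $y$ is \emph{regular} for a $\mathcal C^1$ path $f$ if $f'(t)\ne0$ whenever $f(t)=y$.

\begin{definition}[Bounded acceleration]
For $A,M>0$, the class $\cA=\cA(A,M)$ consists of the laws of the $\mathcal C^1$ processes such that $f'$ is absolutely continuous, $|f'|\le A$, $|f''|\le A$ almost everywhere, and
\begin{equation}\label{eq:ball}
\forall\,t\in[0,1],\ \forall\,\delta>0,\qquad \PP(|f(t)|\le\delta)\le 2M\delta .
\end{equation}
\end{definition}

\noindent
Condition \eqref{eq:ball} holds if each $f(t)$ has a density bounded by $M$. The acceleration may be discontinuous, as it is for a particle driven by a randomly switching force.

\begin{definition}[Jumping velocity]
For $V,L>1$, the class $\cJ=\cJ(V,L)$ consists of the laws of the continuous processes for which there are random times $0=T_0<\dots<T_N=1$ such that:
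\begin{itemize}
\item on each $[T_{i-1},T_i]$, the path is $\mathcal C^1$ and monotone, and $V^{-1}\le|f'|\le V$ wherever $|f|\le V^{-1}$;
\item $\EE N^2\le L$, and $N_\delta=\#\{0\le i\le N:|f(T_i)|\le\delta\}$ satisfies $\EE N_\delta\le L\delta$ for $0<\delta\le V^{-1}$.
\end{itemize}
\end{definition}

\noindent
These are quantitative forms of two hypotheses of \cite{AG}: the motion is not tangent to the surface, and no jump occurs on it. A telegraph process with switching intensity at most $\Lambda$ and densities at most $M$ satisfies $\EE N_\delta\le2M(\Lambda+2)\delta$, and belongs to such a class.

\subsection{An exact counting formula}

Fix $\lambda>0$. For $\lambda|x|<v^2$, we set
\begin{equation}\label{eq:WG}
W(x,v,a)=\frac{\lambda}{2|v|}\left(1-\frac{2xa}{v^2}\right),\qquad
G(x,v)=\frac12\left(\frac{\lambda x}{v|v|}-\sgn(xv)\right),
\end{equation}
with $\sgn0=1$. Both functions are zero when $\lambda|x|\ge v^2$, and $|G|\le1/2$ everywhere. We write $W_t=W(f(t),f'(t),f''(t))$ and $G_t=G(f(t),f'(t))$.

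\begin{theorem}[Counting formula]\label{th:count}
Let $f$ be a $\mathcal C^1$ function on $[0,1]$ with an absolutely continuous derivative, for which the level $0$ is regular. Then, for every $\lambda>0$,
\begin{equation}\label{eq:count}
c=\int_0^1W_t\,\dd t+G_0-G_1 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:count}.\end{proof}

\noindent
Kac's formula \cite{Kac} integrates $|v|\one_{\{|x|<\delta\}}/(2\delta)$ and lets $\delta$ go to zero. In \eqref{eq:count}, the bandwidth is $\delta=v^2/\lambda$ and no limit is taken. The factor $1-2xa/v^2$ corrects the resulting error exactly. The function $W$ is unbounded, so the statistical use of \eqref{eq:count} rests on the following estimates. We set
$$
w=\EE\int_0^1W_t^2\,\dd t .
$$

\begin{theorem}[Square-integrability]\label{th:L2}
Let $f$ be a $\mathcal C^1$ process with an absolutely continuous derivative.
\begin{enumerate}
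\item[(i)] If $|f''|\le A$, \eqref{eq:ball} holds and $\lambda=4A$, then the level $0$ is almost surely regular and
$$w\le5AM+15\sqrt{AM}.$$
\item[(ii)] Assume instead that $(f(t),f'(t))$ has a density $p_t$ and that, for some integrable function $Q$ and all $t$,
$$p_t(x,v)\,\EE[1+f''(t)^2\mid f(t)=x,f'(t)=v]\le Q(v).$$
Then the level $0$ is almost surely regular and $w\le\frac{\lambda^2+4}{2\lambda}\int Q$ for every $\lambda>0$.
\item[(iii)] For all $\lambda>0$, $x,a\in\R$ and $v\neq0$,
$$
\int_\R W(x-y,v,a)^2\,\dd y=\frac\lambda2+\frac{2a^2}{3\lambda},\qquad \int_\R G(x-y,v)^2\,\dd y=\frac{v^2}{6\lambda}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:L2}.\end{proof}

\noindent
Item (ii) allows unbounded accelerations. It covers every stationary Gaussian process with $\mathcal C^2$ paths for which $(f(0),f'(0))$ is non-degenerate.

\begin{remark}\label{rem:AP}
The integrands of \cite[Propositions 2 and 3]{AP} are $W_F=\frac12F'(v/x)(v^2-xa)/x^2$, where $F$ is $\mathcal C^1$ and $F(\pm\infty)=\pm1$. Suppose that $(f(t),f'(t),f''(t))$ has a density bounded from below near some point $(0,0,a_0)$ with $a_0\ne0$. For $v=sx$ we have $W_F=\frac12F'(s)(s^2-a/x)$ and $\dd v=|x|\,\dd s$. Restricting $s$ to a bounded interval where $F'$ does not vanish, we see that $\EE W_F^2$ is at least a positive multiple of $\int_0^\eta\dd x/x=\infty$, for some $\eta>0$.
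\end{remark}

\section{Statistical framework and estimation procedures}\label{s:stat}

We observe $n$ independent copies of $f$. Let $h=1/m$ with $m\ge1$ an integer. Each copy is measured at times $0$, $1$ and
$$t_j=(j+U)h,\qquad 0\le j\le m-1,$$
according to one of three designs.
\begin{itemize}
\item[(R)] \emph{Random phase.} The phase $U$ is known, uniform on $[0,1]$, independent of $f$, and drawn anew for each copy.
\item[(S)] \emph{Stationary process.} $U=0$, and $f$ is the restriction of a stationary process on $\R$.
\item[(F)] \emph{Fixed grid.} $U=0$, and stationarity is not assumed.
\end{itemize}
Designs (S) and (F) are those of \cite{AG}. At each measurement time we record the \emph{$k$-jet} $(f(t),\dots,f^{(k)}(t))$, with $k\in\{0,1,2\}$. A derivative that does not exist is recorded as $0$. Each method below defines a statistic $\widehat c_k$ of one trajectory, and the estimator $\widehat C_k$ is its mean over the $n$ trajectories. Constants implied by $\lesssim$ and $\asymp$ depend only on the parameters of the class.

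\paragraph{Counting method}
The statistic $\widehat c_0$ is the number of changes of $\one_{\{f\ge0\}}$ along the ordered measurement times.

\paragraph{Kac-Rice method with velocities}
Let $\tau=\min\{h,(h/n)^{1/3}\}$. On $\cJ$, we take $b=\tau/V$ and
\begin{equation}\label{eq:estJ}
\widehat c_1=\frac h{2b}\sum_{j=0}^{m-1}|f'(t_j)|\,\one_{\{|f(t_j)|\le b\}} .
\end{equation}
This is the plug-in estimator of \cite{AG} with a box kernel, the vector field at the level being replaced by the measured velocity. On $\cA$, crossings can be arbitrarily slow, and we make the bandwidth proportional to the speed:
\begin{equation}\label{eq:estA}
\widehat c_1=h\sum_{j=0}^{m-1}R_{t_j},\qquad R_t=\frac1{2\tau}\one_{\{|f(t)|<\tau|f'(t)|,\ |f'(t)|>4A\tau\}} .
\end{equation}

\begin{theorem}\label{th:upper}
Uniformly over $\cA$ and over $\cJ$, we have $\EE(\widehat C_0-C)^2\lesssim n^{-1}+h^2$ in the three designs, and $\EE(\widehat C_1-C)^2\lesssim n^{-1}+(h/n)^{2/3}$ in designs (R) and (S).
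\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\paragraph{Kac-Rice method with accelerations}
We discretize \eqref{eq:count}, with a parameter $\lambda$ that depends neither on $n$ nor on $h$:
\begin{equation}\label{eq:est2}
\widehat c_2=h\sum_{j=0}^{m-1}W_{t_j}+G_0-G_1 .
\end{equation}

\begin{theorem}[Unbiased estimation at the parametric rate]\label{th:acc}
Under the hypotheses of Theorem \ref{th:L2}(i) or (ii), in design (R) or (S), and for all $n$ and $h$,
$$
\EE\widehat C_2=C,\qquad \Var\widehat C_2\le\frac{(1+\sqrt w)^2}{n}.
$$
For fixed $h$, $\sqrt n(\widehat C_2-C)$ converges in law to $\mathcal N(0,\Var\widehat c_2)$. If the law of $f$ is fixed and $h\to0$, however slowly, then $n\,\EE(\widehat C_2-\overline c)^2\to0$, where $\overline c$ is the mean of the true numbers of crossings of the $n$ trajectories.
\end{theorem}
\begin{proof}See Appendix \ref{app:acc}.\end{proof}

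\noindent
By the last assertion, $\widehat C_2$ is asymptotically equivalent to the count that continuous observation would provide. When all levels are considered together, no hypothesis on densities is needed. Let $\widehat C_{2,y}$ be the estimator built from $f-y$.

\begin{theorem}[The crossing curve]\label{th:curve}
Let $f$ be a $\mathcal C^1$ process with an absolutely continuous derivative such that $\EE[f'(0)^2+\int_0^1f''(t)^2\dd t]<\infty$. In design (R) or (S), for all $\lambda$, $n$ and $h$, the estimator $\widehat C_{2,y}$ is unbiased for almost every $y$, and
$$
\EE\int_\R(\widehat C_{2,y}-C_y)^2\,\dd y\le\frac1n\left(\lambda+\frac4{3\lambda}\EE\int_0^1f''(t)^2\dd t+\frac2{3\lambda}\EE\big[f'(0)^2+f'(1)^2\big]\right).
$$
For fixed $h$, the function $y\mapsto\sqrt n(\widehat C_{2,y}-C_y)$ converges in law in $L^2(\R)$ to a centered Gaussian element.
\end{theorem}
\begin{proof}See Appendix \ref{app:acc}.\end{proof}

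\begin{remark}[Noisy accelerations]
The function $W$ is affine in $a$. In the setting of Theorem \ref{th:L2}(i), the coefficient of $a$ at time $t$ is at most $W_t/A$ in absolute value: on the support of $W$, it is at most $1/|f'(t)|$, while $W_t\ge A/|f'(t)|$. Suppose that each $f''(t_j)$ is recorded with an error that, given $(f,U)$, is centered with variance at most $\sigma^2$, independently across trajectories. Then $\widehat C_2$ remains unbiased, and its variance grows by at most $\sigma^2w/(A^2n)$. Positions and velocities are assumed exact throughout, as in \cite{AG}.
\end{remark}

\section{Minimax rates}\label{s:minimax}

For $\mathcal P\in\{\cA,\cJ\}$ and a given design, let
$$
\mathcal R_k(\mathcal P)=\inf_{\widehat C}\ \sup_{\PP\in\mathcal P}\ \big(\EE(\widehat C-C)^2\big)^{1/2}.
$$
The infimum is over all estimators based on the measurement times and the recorded $k$-jets. In design (S), the supremum is restricted to stationary laws.

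\begin{theorem}[Value of velocities and accelerations]\label{th:minimax}
Fix $A,M>0$ and $V,L>1$. The following estimates hold uniformly in $n\ge1$ and $h=1/m$. In designs (R) and (S),
\begin{align*}
\mathcal R_0(\cA)\asymp\mathcal R_0(\cJ)&\asymp n^{-1/2}+h,\\
\mathcal R_1(\cA)\asymp\mathcal R_1(\cJ)\asymp\mathcal R_2(\cJ)&\asymp n^{-1/2}+(h/n)^{1/3},\\
\mathcal R_2(\cA)&\asymp n^{-1/2}.
\end{align*}
In design (F), $\mathcal R_k(\cA)\asymp\mathcal R_k(\cJ)\asymp n^{-1/2}+h$ for $k=0,1,2$.
\end{theorem}
\begin{proof}The upper bounds follow from Theorems \ref{th:L2}(i), \ref{th:upper} and \ref{th:acc}. The lower bounds are proved in Appendix \ref{app:C}.\end{proof}

\noindent
For the lower bounds, the density in \eqref{eq:rice} cannot be perturbed freely, because it must remain the density of the position and velocity of a process in the class. On $\cA$, we perturb it by an amount $\e$ in a strip of width $\e$ around the level, and realize the perturbation by a force. This force is of order one in the strip, which explains why an accelerometer detects it so much sooner. The same construction shows that no finite smoothness of the paths can replace the measurement of the acceleration.

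\begin{proposition}\label{pr:smooth}
Fix $h$ and an integer $s\ge1$. Let $\cA_s$ be the set of the laws in $\cA$ under which the derivatives of $f$ of orders $1$ to $s+1$ are bounded by $A$. In designs (R) and (S),
$$\liminf_{n\to\infty}\ n^{s/(2s+1)}\,\mathcal R_1(\cA_s)>0 .$$
\end{proposition}
\begin{proof}See Appendix \ref{app:smooth}.\end{proof}

\begin{remark}
Like the PSP's of \cite{AG}, our classes carry no Markov assumption. The lower bounds say nothing about smaller models, such as parametric or Markov ones. For non-stationary data, Theorem \ref{th:minimax} has a practical consequence: the clocks of the devices should be given random phases, since derivatives do not improve the worst-case rate on a common grid.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AJ} A.~B. Adib and C.~Jarzynski. Unbiased estimators for spatial distribution functions of classical fluids. \emph{J. Chem. Phys.} 122 (2005), 014114.
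\bibitem{AP} J.~Angst and G.~Poly. On the absolute continuity of random nodal volumes. \emph{Ann. Probab.} 48 (2020). Numbering as in arXiv:1811.04795.
\bibitem{AW} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{AG} R.~Aza\"is and A.~Genadot. Estimation of the average number of continuous crossings for non-stationary non-diffusion processes. arXiv:1703.10192.
\bibitem{BL} K.~Borovkov and G.~Last. On Rice's formula for stationary multivariate piecewise smooth processes. \emph{J. Appl. Probab.} 49 (2012).
\bibitem{CY} T.~T. Cai and M.~Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39 (2011).
\bibitem{CDD} R.~Cotsakis, E.~Di~Bernardino and C.~Duval. Surface area and volume of excursion sets observed on point cloud based polytopic tessellations. arXiv:2209.10383.
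\bibitem{DM} F.~Dalmao and E.~Mordecki. Rice formula for processes with jumps and applications. \emph{Extremes} 18 (2015).
\bibitem{Kac} M.~Kac. On the average number of real roots of a random algebraic equation. \emph{Bull. Amer. Math. Soc.} 49 (1943).
\bibitem{Ort} J.~M. Ortega. The Newton-Kantorovich theorem. \emph{Amer. Math. Monthly} 75 (1968).
\bibitem{Pic} \'E.~Picard. Sur le nombre des racines communes \`a plusieurs \'equations simultan\'ees. \emph{J. Math. Pures Appl.} (4) 8 (1892).
\bibitem{PC} S.~B. Pope and E.~S.~C. Ching. Stationary probability density functions: an exact result. \emph{Phys. Fluids A} 5 (1993).
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{s:kr}}\label{app:A}

\subsection{Proof of Theorem \ref{th:count}}\label{app:count}

Since the level is regular, $f$ has finitely many zeros and $|f'|$ is bounded away from zero on the compact set $\{\lambda|f|\le f'^2\}$. Hence $W_t$ is integrable, and $W_t$ and $G_t$ vanish near every point where $f'=0$. On $\{f'\neq0\}$, the function
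\begin{equation}\label{eq:u}
u=\frac{\lambda f}{f'|f'|}\qquad\text{is locally absolutely continuous, with}\qquad u'=\frac{\lambda}{|f'|}\left(1-\frac{2ff''}{f'^2}\right).
\end{equation}
On this set, $2G_t=\max\{-1,\min\{u(t),1\}\}-\sgn u(t)$. The first term is locally absolutely continuous, with derivative $u'\one_{\{|u|<1\}}=2W_t$ almost everywhere. Near a zero $z$ of $f$, we have $u(t)\sim\lambda(t-z)/|f'(z)|$. Thus $u$ passes from negative to positive values, whatever the direction of the crossing. It follows that $G_t$ is right-continuous, jumps by $-1$ at each zero in $(0,1]$, and is absolutely continuous with derivative $W_t$ between zeros. Therefore $G_1-G_0=\int_0^1W_t\,\dd t-c$.

\subsection{Proof of Theorem \ref{th:L2}}\label{app:L2}

We first describe the support of $W_t$ when the acceleration is bounded.

\begin{lemma}\label{lem:comp}
Let $f$ be as in Theorem \ref{th:count}, with $|f''|\le A$ and $f(0)f(1)\ne0$, and let $\lambda=4A$. Let $I$ be a connected component of $O=\{t\in[0,1]:4A|f(t)|<f'(t)^2\}$.
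\begin{enumerate}
\item[(a)] The function $u$ is strictly increasing on $I$. It equals $-1$ at the left end of $I$ unless $0\in I$, and $1$ at the right end unless $1\in I$. So $I$ contains at most one zero of $f$, and exactly one if $I\cap\{0,1\}=\emptyset$. Every zero lies in $O$, and there are at most $c+2$ components.
\item[(b)] Let $z_I$ be the zero in $I$ if there is one, and a point of $I\cap\{0,1\}$ otherwise. Then
$$
e^{-1/2}\le\frac{|f'(t)|}{|f'(z_I)|}\le e^{1/2}\quad\text{for }t\in I,\qquad\text{and}\qquad\int_IW_t^2\,\dd t\le\frac{5A}{|f'(z_I)|}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
On $I$ we have $|u|<1$ and $|2ff''/f'^2|\le1/2$. By \eqref{eq:u}, $2A/|f'|\le u'\le6A/|f'|$ almost everywhere on $I$. By regularity, $f'$ does not vanish on the closure of $I$, so $|u|=1$ at an end that does not belong to $I$. This proves (a).

Next, $|(\log|f'|)'|\le A/|f'|\le u'/2$. We also have $|u(t)-u(z_I)|\le1$ on $I$, because either $u(z_I)=0$ or $u$ has a constant sign. This gives the bounds on $|f'|$. Finally, $0\le W_t=u'(t)/2\le3\sqrt e\,A/|f'(z_I)|$ and $\int_IW_t\,\dd t\le1$, with $3\sqrt e<5$.
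\end{proof}

\noindent
Condition \eqref{eq:ball} holds in case (i), and in case (ii) with $M=\int Q$. Consider the local time
$$
\ell=\liminf_{r\to\infty}\frac r2\int_0^1\one_{\{|f(t)|\le1/r\}}\,\dd t ,
$$
where $r$ runs over the integers. Fatou's lemma gives $\EE\ell\le M$. If $f(z)=f'(z)=0$, then $f(t)=o(|t-z|)$ and $\ell=\infty$. So the level is almost surely regular; this is Bulinskaya's lemma, see \cite{AW}. Since $f(0)f(1)\ne0$ almost surely, we obtain
\begin{equation}\label{eq:ell}
\ell=\sum_{z:f(z)=0}\frac1{|f'(z)|}\quad\text{almost surely},\qquad\EE\ell\le M .
\end{equation}

\smallskip\noindent
(i) If $z_I\in\{0,1\}$, then $|f'(z_I)|>2\sqrt{A|f(z_I)|}$. Lemma \ref{lem:comp} thus yields
$$
\int_0^1W_t^2\,\dd t\le5A\ell+\frac52\sqrt A\left(|f(0)|^{-1/2}+|f(1)|^{-1/2}\right).
$$
By \eqref{eq:ball}, $\EE|f(t)|^{-1/2}\le\int_0^\infty\min\{1,2M/r^2\}\,\dd r=2\sqrt{2M}$. Hence $w\le5AM+10\sqrt{2AM}$.

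\smallskip\noindent
(ii) On $\{\lambda|x|<v^2\}$, we have $W^2\le(\lambda+2|a|)^2/(4v^2)\le(\lambda^2+4)(1+a^2)/(4v^2)$. For fixed $v$, the variable $x$ ranges over an interval of length $2v^2/\lambda$. Integrating first in $x$ gives the bound.

\smallskip\noindent
(iii) With $s=\lambda(x-y)/v^2$, the two integrals become
$$\frac\lambda4\int_{-1}^1\Big(1-\frac{2sa}\lambda\Big)^2\dd s\qquad\text{and}\qquad\frac{v^2}{4\lambda}\int_{-1}^1(1-|s|)^2\,\dd s,$$
which have the stated values.

\section{Proofs of Section \ref{s:stat}}\label{app:B}

We use three facts throughout. First, in design (R), let $\EE_U$ be the expectation given $f$. For any integrable function $g$,
\begin{equation}\label{eq:shift}
\EE_U\Big[h\sum_jg(t_j)\Big]=\int_0^1g,\qquad\EE_U\Big[\Big(h\sum_jg(t_j)\Big)^2\Big]\le\int_0^1g^2,
\end{equation}
the inequality being Jensen's. Second, for a stationary process, the joint law of the jets at $t_0,\dots,t_{m-1}$ does not depend on $U$. The sums over $j$ in \eqref{eq:estJ}, \eqref{eq:estA} and \eqref{eq:est2} therefore have the same law in design (S) as in design (R). Third, $\EE c^2\lesssim1$ on both classes. On $\cA$, Theorems \ref{th:count} and \ref{th:L2}(i) give $\EE c^2\le(1+\sqrt w)^2$. On $\cJ$, almost surely no $T_i$ is a zero, and $c\le N$.

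\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

\paragraph{Counting}
Almost surely, all zeros lie in $(0,1)$ and are sign changes. Thus $\widehat c_0\le c$ and $\Var\widehat C_0\lesssim1/n$. A zero at distance more than $h$ from every other zero contributes one unit to $\widehat c_0$. So $c-\widehat c_0$ is at most the number of zeros that have another zero within distance $h$.

On $\cA$, such a zero $z$ satisfies $|f'(z)|\le Ah$ by Rolle's theorem. Hence $c-\widehat c_0\le Ah\ell$, and the bias is at most $AMh$ by \eqref{eq:ell}. On $\cJ$, suppose $h\le V^{-2}$. Between two consecutive zeros at distance at most $h$, we have $|f|\le Vh$ and there is some $T_i$. The bias is then at most $2\EE N_{Vh}\le2LVh$. If $h>V^{-2}$, it is at most $\EE c\lesssim h$.

\paragraph{Velocities on $\cJ$}
It suffices to treat design (R). By \eqref{eq:shift}, a monotone piece $I=[T_{i-1},T_i]$ contributes to $\EE_U\widehat c_1$ the length of $f(I)\cap[-b,b]$ divided by $2b$. This number lies in $[0,1]$. It equals the number of zeros in $I$ if $|f|>b$ at both ends of $I$. Therefore
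\begin{equation}\label{eq:biasJ}
\EE\left|\frac1{2b}\int_0^1|f'(t)|\one_{\{|f(t)|\le b\}}\dd t-c\right|\le2\EE N_b\le2Lb .
\end{equation}
The set $I\cap\{|f|\le b\}$ is an interval of length at most $2bV\le2h$, so it contains at most three grid points. The contribution of $I$ to $\widehat c_1$ is thus nonnegative, at most $3V^2h/(2\tau)$, and of conditional mean at most $1$. By Minkowski's inequality, $\EE_U\widehat c_1^{\,2}\le3V^2N^2h/(2\tau)$.

\paragraph{Velocities on $\cA$}
The function $R_t$ vanishes outside the set $O$ of Lemma \ref{lem:comp}. On a component $I$, the function $\theta=f/f'$ has the sign of $u$, and $\theta'=1-\theta f''/f'\in[3/4,5/4]$. So $I\cap\{|\theta|<\tau\}$ is an interval of length at most $8\tau/3<3h$. Consequently $\int_IR_t\,\dd t\le4/3$, and $I$ contributes at most $3h/(2\tau)$ to $\widehat c_1$. By Minkowski's inequality, $\EE_U\widehat c_1^{\,2}\le2(c+2)^2h/\tau$.

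For the bias, let $E=\{\min(|f(0)|,|f(1)|)\le A\tau\}$, so that $\PP(E)\le4AM\tau$. Assume that $E$ does not occur, or that $I\cap\{0,1\}=\emptyset$. Then $|\theta|>\tau$ on $I\cap\{0,1\}$, and there are three cases.
\begin{itemize}
\item $I$ contains no zero. If $\theta>0$ on $I$, then $0\in I$ by Lemma \ref{lem:comp}(a), and $\theta\ge\theta(0)>\tau$. The case $\theta<0$ is symmetric. Thus $R_t=0$ on $I$.
\item $I$ contains a zero $z$ with $|f'(z)|\le7A\tau$. Then $|\int_IR_t\,\dd t-1|\le1\le7A\tau/|f'(z)|$.
\item $I$ contains a zero $z$ with $|f'(z)|>7A\tau$. Then $|f'|>4A\tau$ on the closure of $I$, by Lemma \ref{lem:comp}(b). At an end that does not belong to $I$, we have $|\theta|=|f'|/(4A)>\tau$. So $\theta$ runs through all of $(-\tau,\tau)$, and $\int_IR_t\theta'(t)\,\dd t=1$. Hence
$$\left|\int_IR_t\,\dd t-1\right|\le\int_IR_t|1-\theta'(t)|\,\dd t\le\frac43\cdot\frac{\sqrt e\,A\tau}{|f'(z)|}.$$
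\end{itemize}
On $E$, at most two components remain, each with an error of at most $4/3$. Summing over the components,
\begin{equation}\label{eq:biasA}
\EE\left|\int_0^1R_t\,\dd t-c\right|\le7A\tau\,\EE\ell+3\PP(E)\le19AM\tau .
\end{equation}

\smallskip\noindent
On both classes, we have shown that $\EE(\widehat C_1-C)^2\lesssim\tau^2+h/(n\tau)$. This is of order $(h/n)^{2/3}$ if $\tau=(h/n)^{1/3}$. Otherwise $\tau=h\le n^{-1/2}$, and it is of order $1/n$.

\begin{remark}\label{rem:rice}
The bounds \eqref{eq:biasJ} and \eqref{eq:biasA} hold for all small $b$ and $\tau$. Letting these go to zero gives Rice's formula in the two forms needed below. On $\cA$, formula \eqref{eq:rice} holds if $p_t(x,v)$ is jointly continuous with compact support. On $\cJ$, if $|f'|=1$ and $f(t)$ has a jointly continuous density $p_t(x)$, then $C=\int_0^1p_t(0)\,\dd t$. The same arguments apply on any bounded time interval.
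\end{remark}

\subsection{Proofs of Theorems \ref{th:acc} and \ref{th:curve}}\label{app:acc}

In both designs, $h\sum_jW_{t_j}$ has mean $\EE\int_0^1W_t\,\dd t$ and second moment at most $w$, by \eqref{eq:shift}. Theorem \ref{th:count} then gives $\EE\widehat c_2=C$. Since $|G_0-G_1|\le1$, we have $\EE\widehat c_2^{\,2}\le(1+\sqrt w)^2$. The limit law for fixed $h$ follows from the central limit theorem.

The difference $\widehat c_2-c=h\sum_jW_{t_j}-\int_0^1W_t\,\dd t$ is centered, so $n\,\EE(\widehat C_2-\overline c)^2=\EE(\widehat c_2-c)^2$. For $g\in L^2[0,1]$, the quantity $\EE_U(h\sum_jg(t_j)-\int g)^2$ is at most $\int g^2$. It goes to zero with $h$ if $g$ is continuous, hence for all $g$ by density. Dominated convergence settles design (R). In design (S), $\widehat c_2-c$ has the law of $h\sum_jW_{(j+U)h}-\int_{Uh}^{1+Uh}W_t\,\dd t$ with $U$ uniform. The last integral differs from $\int_0^1W_t\,\dd t$ by at most $2h\sqrt w$ in $L^2(\PP)$, which brings us back to design (R). This proves Theorem \ref{th:acc}.

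\smallskip\noindent
We turn to Theorem \ref{th:curve}. The critical values of a $\mathcal C^1$ function of one variable form a null set. By Fubini's theorem and Theorem \ref{th:L2}(iii), almost every level $y$ is almost surely regular and has a finite $w$. The argument above then shows that $\widehat C_{2,y}$ is unbiased. Moreover,
$$\widehat c_2^{\,2}\le2h\sum_jW_{t_j}^2+4G_0^2+4G_1^2 .$$
Apply this to $f-y$, integrate in $y$ by Theorem \ref{th:L2}(iii), and take expectations. The mean squared $L^2(\R)$-norm of the statistic of one trajectory is at most the quantity in parentheses in the statement. The risk bound follows by independence, and the limit law from the central limit theorem for square-integrable variables in a separable Hilbert space.

\section{Proofs of Section \ref{s:minimax}}\label{app:C}

Let $\mathsf H^2(P,P')=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$. We use Le Cam's two-point bound \cite[Chapter 2]{Tsy} in the following form. Suppose that two laws of the class have values of $C$ at distance $\Delta$, and that the corresponding laws of the data from one trajectory satisfy $\mathsf H^2\le1/(4n)$. Then the laws of the full datasets are at total variation distance at most $1/2$, and the minimax root mean squared error is at least $\Delta/4$.

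\subsection{Two periodic motions that are hard to distinguish}

We call \emph{cell} a random continuous $20$-periodic function $B$. We denote by $Z(B)$ its mean number of zeros per period, and by $P_t^k(B)$ the joint law of its $k$-jets at times $t$ and $10$. A cell is \emph{$K$-admissible} in the following cases.
\begin{itemize}
\item For $\cA$: $B$ is $\mathcal C^\infty$, $|B'|\le K$, $|B''|\le K$, and each $B(t)$ has a density bounded by $K$.
\item For $\cJ$: $B$ is piecewise linear with slopes in $\{\pm1,\pm V\}$ and has a vertex at time $10$. The number $N_B$ of vertices per period satisfies $\EE N_B^2\le K$. For all $\delta>0$, the mean number of vertices per period at which $|B|\le\delta$ is at most $K\delta$.
\end{itemize}

\begin{lemma}\label{lem:cells}
For each class, there are $K,\kappa'>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\e\in(0,1]$, there are $K$-admissible cells $B_0$, $B_1$ that have the same law on a neighborhood of $10$ and satisfy
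$$Z(B_1)-Z(B_0)=\kappa'\e,\qquad\mathsf H^2\big(P_t^k(B_0),P_t^k(B_1)\big)\le K\e^3\quad\text{for almost every }t,$$
with $k=1$ for $\cA$ and $k=2$ for $\cJ$.
\item[(b)] There are $K$-admissible cells with $Z(B_1)>Z(B_0)$ and $P_t^0(B_0)=P_t^0(B_1)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth probability density $\pi$ supported in $[-3,3]$ and positive on $[-2,2]$. Fix a smooth function $\varphi\ge0$ with compact support in $(-1,1)$ and $\varphi(0)=1$. Below, $\kappa>0$ is a small constant that does not depend on $\e$.

\smallskip\noindent
\emph{Class $\cA$.} Let $Y_0(t)=\xi+\eta t$, where $\xi$ and $\eta$ are independent with density $\pi$. The pair $(Y_0(t),Y_0'(t))$ has density $p^0(t,x,v)=\pi(x-tv)\pi(v)$, which is bounded from below on $[-1,1]^3$. Set
\begin{equation}\label{eq:Xi}
\Xi=\kappa\e\,\varphi(t)\varphi(x/\e)\varphi(v),\qquad p^1=p^0+\partial_v^2\Xi,\qquad J=\partial_x\Xi-\partial_t\partial_v\Xi-v\,\partial_x\partial_v\Xi .
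\end{equation}
For small $\kappa$, we have $p^1\ge p^0/2$. Define the force $\mathsf a=J/p^1$ on $[-1,1]^3$, and $\mathsf a=0$ elsewhere. It is smooth, compactly supported and bounded uniformly in $\e$. Since $\partial_vJ=-(\partial_t+v\partial_x)\partial_v^2\Xi$ and $(\partial_t+v\partial_x)p^0=0$, we have
$$\partial_tp^1+v\,\partial_xp^1+\partial_v(\mathsf a\,p^1)=0 .$$
This is the Liouville equation of $Y''=\mathsf a(t,Y,Y')$. Let $Y_1$ be the solution of this differential equation that coincides with $Y_0$ for $t\le-1$. By the method of characteristics, $(Y_1(t),Y_1'(t))$ has density $p^1(t,\cdot,\cdot)$. For $t\ge1$, the motion is free and $p^1=p^0$, so $Y_0$ and $Y_1$ have the same law on $[1,\infty)$. Since $\int\partial_v^2\Xi\,\dd v=0$, the variables $Y_0(t)$ and $Y_1(t)$ have the same density for every $t$, and it is bounded by $\|\pi\|_\infty$.

Let $\alpha$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\zeta$ be an independent variable with density $\pi$. We set $B_i=\alpha Y_i+(1-\alpha)\zeta$ on $[-10,10]$ and extend it periodically. Its first two derivatives are bounded uniformly in $\e$. The density of $B_i(t)$ is at most $2\|\pi\|_\infty$, because $\max(\alpha,1-\alpha)\ge1/2$. So both cells are admissible, and $Z(B_i)<\infty$ by Theorems \ref{th:count} and \ref{th:L2}(i).

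The two cells have the same law on $[-10,-1]$, and also on $[1,10]$. By Remark \ref{rem:rice} on $[-1,1]$,
$$
Z(B_1)-Z(B_0)=\iint|v|\,\partial_v^2\Xi(t,0,v)\,\dd v\,\dd t=2\int\Xi(t,0,0)\,\dd t=2\kappa\e\int\varphi .
$$
Near $10$, both cells equal $\zeta$. The $1$-jets at $t$ and $10$ are a fixed function of $(\zeta,Y_i(t),Y_i'(t))$. The squared Hellinger distance between their laws is therefore at most $\iint(p^1-p^0)^2/p^0\,\dd x\,\dd v=O(\e^3)$. This proves (a). The $0$-jets are a function of $(\zeta,Y_i(t))$, whose law does not depend on $i$. So the choice $\e=1$ proves (b).

\smallskip\noindent
\emph{Class $\cJ$.} We construct piecewise linear processes $Y_i$ on $[-1,1]$ such that $|Y_i(\pm1)|\le4$, and such that each of $Y_i(-1)$ and $Y_i(1)$ has a bounded density that depends neither on $i$ nor on $\e$. We then set $B_i=Y_i$ on $[-1,1]$ and
$$B_i(\pm t)=\max\{Y_i(\pm1)-(t-1),\ t-11\},\qquad1\le t\le10 .$$
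The periodic extension is deterministic near $10$, where it has a vertex of height $-1$. The other added vertices lie at times $\pm1$ or at heights at most $-3$. On $[-10,-1]$, and on $[1,10]$, the law of $B_i$ does not depend on $i$. All the required properties thus reduce to properties of $Y_i$ on $(-1,1)$.

For (b), let $Y_i(t)=\Gamma(\xi+V^it)$. Here $\xi$ is uniform on $[0,4]$, and $\Gamma$ is the $4$-periodic triangular wave with slopes $\pm1$ and range $[-1,1]$. Each $Y_i(t)$ is uniform on $[-1,1]$. There are at most $V+1$ vertices, all of height $\pm1$. The mean number of zeros is $V^i$, which proves (b).

For (a), let $Y_0(t)=\xi+\eta t$, where $\xi$ has density $\pi$ and $\eta$ is an independent uniform sign. The density of the position with velocity $\pm1$ is $p^0_\pm(t,x)=\pi(x\mp t)/2$, which is bounded from below on $[-1,1]^2$. Set
$$
F=\kappa\e\,x\,\varphi(x/\e)\varphi(t),\qquad p^1_\pm=p^0_\pm+\partial_xF\mp\partial_tF,\qquad g=\partial_x^2F-\partial_t^2F .
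$$
Then $p^1_\pm\ge p^0_\pm/2$ for small $\kappa$, the function $g$ is bounded uniformly in $\e$, and
\begin{equation}\label{eq:forward}
(\partial_t\pm\partial_x)p^1_\pm=\pm g .
\end{equation}
Let $Y_1$ be the telegraph process that starts like $Y_0$ at time $-1$, and whose velocity switches from $-1$ to $1$ at rate $\max(g,0)/p^1_-$ and from $1$ to $-1$ at rate $\max(-g,0)/p^1_+$. These rates are taken to be zero outside $[-1,1]^2$, and they are bounded uniformly in $\e$. By \eqref{eq:forward}, $p^1_\pm$ solves the forward equation of this process. The solution is unique, by Gronwall's lemma applied in total variation to the equation integrated along the lines $x\mp t=\text{constant}$. So $p^1_\pm$ is the density of the process.

The number of switches is dominated by a Poisson variable with bounded mean. The mean number of switches with $|Y_1|\le\delta$ is $\iint_{|x|\le\delta}|g|\,\dd x\,\dd t=O(\delta)$. Hence the cells are admissible. By Remark \ref{rem:rice},
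$$Z(B_1)-Z(B_0)=2\int\partial_xF(t,0)\,\dd t=2\kappa\e\int\varphi .$$
Finally, $p^1_\pm-p^0_\pm$ is $O(\e)$ and vanishes for $|x|\ge\e$, while $Y_i''(t)=0$ almost surely for each $t\in(-1,1)$. The squared Hellinger distance between the laws of the $2$-jets is therefore $O(\e^3)$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{th:minimax}}

\paragraph{From a cell to a process}
Let $B$ be a $K$-admissible cell. Let $\Theta=0$ in designs (R) and (F), and let $\Theta$ be an independent uniform variable on $[0,1]$ in design (S). Fix a small constant $q\in(0,1/2]$. We toss an independent coin and, with probability $qh^2$, set
\begin{equation}\label{eq:embed}
f(t)=\gamma\,B\big(10+20(t/h+\Theta)\big),\qquad\gamma=\begin{cases}Ah^2/(400K)&\text{for }\cA,\\ h/20&\text{for }\cJ.\end{cases}
\end{equation}
Otherwise $f$ is constant, equal to $1/M$ for $\cA$ and to $2$ for $\cJ$. In design (S), this process is stationary. The window consists of exactly $m$ periods, so
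\begin{equation}\label{eq:Cf}
C=qh^2\,m\,Z(B)=qh\,Z(B).
\end{equation}

For $q$ small enough, independently of $h$, the law of $f$ belongs to the class. For $\cA$, the bounds on $f'$ and $f''$ follow from the choice of $\gamma$. If $\delta<1/M$, then $\PP(|f(t)|\le\delta)\le2qh^2K\delta/\gamma\lesssim q\delta$, and \eqref{eq:ball} is trivial for larger $\delta$.

For $\cJ$, the path \eqref{eq:embed} has slopes in $\{\pm1,\pm V\}$ and at most $2mN_B$ pieces, so $\EE N^2\le1+4qK$. For $\delta\le V^{-1}$, the interior vertices contribute at most $qh^2mK\delta/\gamma=20qK\delta$ to $\EE N_\delta$. The times $0$ and $1$ also contribute $O(q\delta)$. Indeed, they are vertices when $\Theta=0$. When $\Theta$ is uniform, we use that $B$ spends a time at most $2\delta N_B/\gamma$ per period in $[-\delta/\gamma,\delta/\gamma]$.

\paragraph{The terms that depend on $h$}
The path has period $h$, so its jets at $t_0,\dots,t_{m-1}$ all coincide. In designs (R) and (S), the data from one trajectory are thus a function of the coin, of the uniform variable $U+\Theta$ and, when the coin selects \eqref{eq:embed}, of the jets of $B$ at $10+20(U+\Theta)$ and at $10$.

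With the cells of Lemma \ref{lem:cells}(b), the positions have the same law under both hypotheses. By \eqref{eq:Cf}, $\mathcal R_0\gtrsim h$ on both classes.

With the cells of Lemma \ref{lem:cells}(a), the data from one trajectory satisfy $\mathsf H^2\le qh^2K\e^3$. Take $\e=\min\{1,(nh^2)^{-1/3}\}$ and $q\le1/(4K)$, so that $\mathsf H^2\le1/(4n)$. By \eqref{eq:Cf}, the risks $\mathcal R_1(\cA)$ and $\mathcal R_2(\cJ)$, and hence $\mathcal R_1(\cJ)$, are at least a constant times
\begin{equation}\label{eq:min}
h\e=\min\{h,(h/n)^{1/3}\}.
\end{equation}

In design (F), take the cells of Lemma \ref{lem:cells}(a) with $\e=1$. The data depend on $B$ only through its restriction to a neighborhood of $10$, so they have the same law under both hypotheses. Hence $\mathcal R_k\gtrsim h$ for every $k$.

\paragraph{The parametric term}
Take an admissible cell with $Z(B)>0$, and perform the construction \eqref{eq:embed} with $h$ replaced by $1$, whatever the actual grid. Let the probability of the coin be $q$ under one hypothesis and $q(1-n^{-1/2}/2)$ under the other. Both laws belong to the class, and their values of $C$ differ by $qZ(B)n^{-1/2}/2$. Only the law of the coin changes. So $\mathsf H^2$ is at most the $\chi^2$-divergence between the two coins, which is $q/(4n(1-q))\le1/(4n)$. Thus $\mathcal R_k\gtrsim n^{-1/2}$ in every case.

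When the minimum in \eqref{eq:min} is $h$, we have $h\le n^{-1/2}$ and so $(h/n)^{1/3}\le n^{-1/2}$. The bounds above therefore combine into those of the theorem.

\subsection{Proof of Proposition \ref{pr:smooth}}\label{app:smooth}

Replace the factor $\kappa\e$ in \eqref{eq:Xi} by $\kappa\e^s$. The derivatives of $\mathsf a$ up to order $s-1$ are then bounded uniformly in $\e$, and so are those of $B_i$ up to order $s+1$. The same computations give $Z(B_1)-Z(B_0)=2\kappa\e^s\int\varphi$, and a squared Hellinger distance $O(\e^{2s+1})$ between the laws of the $1$-jets. Since $h$ is fixed, we can choose $\gamma$ in \eqref{eq:embed}, and then $q$, so small that both laws belong to $\cA_s$ and that $\mathsf H^2\le\e^{2s+1}/4$ for the data from one trajectory. The two-point bound with $\e=n^{-1/(2s+1)}$ gives the result.

\end{document}
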